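\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\tolaw}{\xrightarrow[R\to+\infty]{\mathrm{law}}}

\begin{document}

\title[Moduli via the Busemann function]
{Limit theorems for the moduli of the Ginibre and hyperbolic ensembles
via the Busemann function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give one short proof of the Gaussian, white noise and Poisson limit
theorems of Bufetov, Garc\'ia-Zelada and Lin for the moduli of the Ginibre
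and hyperbolic ensembles far from the origin. It rests on the fact that the
distance from a single random point to a point receding along a ray converges
after recentering. The hyperbolic white noise theorem is proved with a
corrected centering. At distance $R$ and magnification $a_R$, the original
centering is valid for all bounded measurable compactly supported test
functions exactly when $a_R\gg e^{R/3}$.
\end{abstract}

\maketitle

\section{Formulation of the main results}

Theorems~\ref{thm:gauss}--\ref{thm:poisson} below are the six limit theorems
of Bufetov, Garc\'ia-Zelada and Lin \cite[Theorems 1.1--1.6]{BGL}, grouped in
pairs, with one necessary correction (Remark~\ref{rem:correction}). The
purpose of this note is to prove them together. The moduli of the particles
can be realized as independent random variables, and we never estimate the
law of any one of these. Instead, an exact formula expresses the variance of a
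radial statistic through one auxiliary random point, and dominated convergence
in that formula covers both geometries and all three scales.

We first fix the terminology and describe the ensembles. The theorems come
next, followed by a comparison with earlier work.

\subsection{Determinantal point processes}
A simple point process is \emph{determinantal} with kernel $K$ and reference
measure $\mu$ if, for each $k\geq1$, its $k$-point correlation function with
respect to $\mu^{\otimes k}$ is $\det[K(z_i,z_j)]_{i,j\leq k}$; see
\cite{HKPV}. Convergence in law of point processes refers to the vague
topology. It is equivalent to convergence of the Laplace functionals
$\E\exp(-\sum_x g(x))$ for all continuous compactly supported $g\geq0$; see
\cite[Section 11.1]{DV}.

\subsection{The Ginibre and hyperbolic ensembles}
Let $m$ be the planar Lebesgue measure.

\begin{definition}
The \emph{Ginibre ensemble} $\mathcal G$ is the determinantal process on
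$\mathbb C$ with
\[
K(z,w)=e^{z\bar w},\qquad \mathrm d\mu(z)=\frac1\pi e^{-|z|^2}\dd m(z).
\]
\end{definition}

\begin{definition}
For $\alpha>0$, the \emph{hyperbolic ensemble} $\mathcal H_\alpha$ is the
determinantal process on the unit disc $\mathbb D$ with
\[
K(z,w)=(1-z\bar w)^{-\alpha-1},\qquad
\mathrm d\mu(z)=\frac\alpha\pi(1-|z|^2)^{\alpha-1}\dd m(z).
\]
\end{definition}

The first process goes back to Ginibre \cite{Gi}, and the second family to
Peres and Vir\'ag \cite{PV} and Krishnapur \cite{Kr}. In both cases $\mu$ is a
rotation invariant probability measure, and
$K(z,w)=\sum_{n\geq0}e_n(z)\overline{e_n(w)}$ locally uniformly, where $e_n$
is the monomial $z^n$ normalized in $L^2(\mu)$.

\subsection{Main results}
From now on $\mathscr X$ is either $\mathcal G$ or $\mathcal H_\alpha$, with
$\alpha>0$ fixed. The notation is given by the following table, in which $B$
is the beta function.
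\[
\renewcommand{\arraystretch}{2.1}
\begin{array}{c|c|c|c|c}
\mathscr X&\|z\|&\kappa&C_R&J(x,y)\\ \hline
\mathcal G&|z|&0&R&\dfrac1{\sqrt\pi}\,e^{-(x-y)^2}\\
\mathcal H_\alpha&\log\dfrac{1+|z|}{1-|z|}&1&\dfrac{\alpha e^R}{8}&
\dfrac{1}{B(\alpha,\alpha+1)}\,
\dfrac{e^{(\alpha+1)(x+y)}}{(e^x+e^y)^{2\alpha+1}}
\end{array}
\]
Thus $\|z\|=d(0,z)$, where $d$ is the Euclidean distance on $\mathbb C$ or the
hyperbolic distance on $\mathbb D$. A \emph{test function} is a bounded
measurable function $f:\R\to\R$ with compact support, and $u_R\ll v_R$ means
that the positive ratio $u_R/v_R$ tends to $0$.

The only fact about determinantal processes that we need is Kostlan's
observation (\cite{Ko}, \cite[Theorem 4.7.1]{HKPV}), which \cite{BGL} also
takes as known: the process $\{\|z\|:z\in\mathscr X\}$ has the same law as
$\{\rho_n:n\geq0\}$, where the $\rho_n$ are independent and
\begin{equation}\label{eq:kostlan}
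\E F(\rho_n)=\int F(\|z\|)\,|e_n(z)|^2\dd\mu(z)
\end{equation}
for every bounded measurable $F$.

\subsubsection{The correlated Gaussian limit}

\begin{theorem}[{\cite[Theorems 1.1 and 1.2]{BGL}}]\label{thm:gauss}
For every test function $f$,
\[
\frac1{\sqrt{C_R}}\sum_{z\in\mathscr X}f(\|z\|-R)
-2\sqrt{C_R}\int_\R f(x)e^{\kappa x}\dd x\tolaw\mathcal N(0,V_f),
\]
where $V_f=\int_{\R^2}[f(x)-f(y)]^2J(x,y)\dd x\dd y$.
\end{theorem}

\subsubsection{The white noise limit}

\begin{theorem}[{cf.\ \cite[Theorems 1.3 and 1.4]{BGL}}]\label{thm:white}
Let $1\ll a_R\ll C_R$. For every test function $f$,
\begin{multline*}
\sqrt{\frac{a_R}{C_R}}\sum_{z\in\mathscr X}f\big(a_R(\|z\|-R)\big)
-2\sqrt{\frac{C_R}{a_R}}\int_\R f(x)e^{\kappa x/a_R}\dd x\\
\tolaw\mathcal N\Big(0,\,2\int_\R f^2(x)\dd x\Big).
\end{multline*}
For $\mathscr X=\mathcal H_\alpha$, the factor $e^{x/a_R}$ can be replaced by
$1$ for all test functions if and only if $a_R\gg e^{R/3}$.
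\end{theorem}

\subsubsection{The Poisson limit}

\begin{theorem}[{\cite[Theorems 1.5 and 1.6]{BGL}}]\label{thm:poisson}
Write $\mathcal P_c$ for the Poisson process of constant intensity $c$ on
$\R$. Then
\begin{align*}
\{e^R(\|z\|-R):z\in\mathcal H_\alpha\}&\tolaw\mathcal P_{\alpha/4},\\
\{R(|z|-R):z\in\mathcal G\}&\tolaw\mathcal P_2.
\end{align*}
\end{theorem}

\begin{remark}\label{rem:correction}
For $\mathcal G$, Theorem~\ref{thm:white} is exactly \cite[Theorem 1.4]{BGL}.
For $\mathcal H_\alpha$, \cite[Theorem 1.3]{BGL} is stated without the factor
$e^{x/a_R}$ in the whole range $1\ll a_R\ll e^R$. In that form it is false,
for example when $a_R=R$ and $f=\mathbf 1_{[0,1]}$; the factor is dropped
during the computation of the mean in \cite[Section 4]{BGL}.
Theorem~\ref{thm:white} gives the corrected statement in the whole range, and
the original statement at every scale where it is true.
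\end{remark}

\begin{remark}
In \cite{BGL}, the hyperbolic moments come from Stirling's formula and Riemann
sums over $n$, and the Ginibre variance from Laplace-type asymptotics of an
angular integral. These are redone at the white noise scale. Normality is then
deduced from Soshnikov's theorem \cite{Sos}, while the Poisson limits use
further bounds that are uniform in $n$. Earlier, Fenzl and Lambert \cite{FL}
proved functional limit theorems for the number of particles in a disc, which
correspond to step functions in Theorem~\ref{thm:gauss}. They expand the
distribution function of each $\rho_n$ with summable errors, which also yields
precise deviations. Le Doussal and Schehr \cite{LS} compute cumulants at the
same scale for finite Coulomb gases, replacing the sum over $n$ by an
integral. None of these steps is needed here.

The ingredients that replace them are classical. Formula \eqref{eq:berezin} is
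the invariance of the Berezin transform; see \cite{Zhu}. Invariance under
isometries has been applied to such variances in \cite{RV,BQ} and, closest to
this note, by Demni and Lazag \cite{DL}, who reduce the number variance of a
disc to areas of differences of discs. The limit in Lemma~\ref{lem:busemann}
is the Busemann function of a ray; see \cite[Chapter II.8]{BH}.
Inequality \eqref{eq:clt} is the textbook proof of Lyapunov's theorem, and
\eqref{eq:lecam} is a form of Le Cam's bound \cite{LC}, applied to the product
that also appears in \cite[Section 6]{BGL}. What this note adds is the
observation that the Busemann limit, taken inside \eqref{eq:second}, gives
all six theorems.
\end{remark}

\section{Two lemmas on the distance to a random point}

Let $Z$ be a random point with law $\mu$. For $r\geq0$, let $z_r\geq0$ be the
point with $\|z_r\|=r$, so that $z_r=r$ in the plane and $z_r=\tanh(r/2)$ in
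the disc. Put
\[
\xi_r=d(z_r,Z)-r.
\]
The measure $K(z,z)\dd\mu(z)$ equals $\pi^{-1}\dd m$ in the plane and
$\alpha\pi^{-1}(1-|z|^2)^{-2}\dd m$ in the disc. It gives the ball
$\{\|z\|\leq r\}$ mass $r^2$, respectively
$\alpha z_r^2/(1-z_r^2)=\alpha\sinh^2(r/2)$. Its image under $z\mapsto\|z\|$
therefore has density
\[
\lambda(r)=2r\quad\text{for }\mathcal G,\qquad
\lambda(r)=\tfrac\alpha2\sinh r\quad\text{for }\mathcal H_\alpha.
\]
Finally, let $\varphi_z(w)=z-w$ in the plane and
$\varphi_z(w)=(z-w)/(1-\bar zw)$ in the disc. This is an involution with
$\|\varphi_z(w)\|=d(z,w)$, and in the disc
\begin{equation}\label{eq:mobius}
\frac{1-|\varphi_z(w)|^2}{1-|w|^2}=|\varphi_z'(w)|
=\frac{1-|z|^2}{|1-\bar zw|^2}.
\end{equation}

\begin{lemma}\label{lem:moments}
For every test function $F$,
\begin{align}
\sum_n\E F(\rho_n)&=\int_0^\infty F(r)\lambda(r)\dd r,\label{eq:first}\\
\sum_n\big(\E F(\rho_n)\big)^2
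&=\int_0^\infty F(r)\,\E\big[F(r+\xi_r)\big]\lambda(r)\dd r.\label{eq:second}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Summing \eqref{eq:kostlan} over $n$ gives \eqref{eq:first}. Distinct monomials
are orthogonal for any radial weight, so expanding $K$ gives
\begin{equation}\label{eq:double}
\begin{split}
\sum_n\big(\E F(\rho_n)\big)^2
&=\sum_{n,k}\Big|\int F(\|z\|)e_n(z)\overline{e_k(z)}\dd\mu(z)\Big|^2\\
&=\iint F(\|z\|)F(\|w\|)\,|K(z,w)|^2\dd\mu(w)\dd\mu(z).
\end{split}
\end{equation}
By a change of variables, the density of $\varphi_z(Z)$ with respect to $\mu$
is $e^{|w|^2-|z-w|^2}$ in the plane and, by \eqref{eq:mobius},
$|\varphi_z'(w)|^{\alpha-1}|\varphi_z'(w)|^2$ in the disc. In both cases this
equals $|K(z,w)|^2/K(z,z)$. Hence
\begin{equation}\label{eq:berezin}
\int F(\|w\|)\,|K(z,w)|^2\dd\mu(w)=K(z,z)\,\E F\big(d(z,Z)\big).
\end{equation}
By rotation invariance, $d(z,Z)$ has the law of $r+\xi_r$ when $\|z\|=r$.
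Inserting \eqref{eq:berezin} into \eqref{eq:double} proves \eqref{eq:second}.
\end{proof}

\begin{lemma}\label{lem:busemann}
As $r\to+\infty$, the variables $\xi_r$ converge pointwise to a random
variable $\xi$. It has a density $q$, and $e^{\kappa x}q(y-x)=J(x,y)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:busemann}]
In the plane, $|r-Z|-r\to-\operatorname{Re}Z$, which has density
$e^{-u^2}/\sqrt\pi$.

In the disc, $e^{\|z\|}=(1+|z|)^2/(1-|z|^2)$. Since $z_r\to1$ and
$\varphi_{z_r}(Z)\to1$, formula \eqref{eq:mobius} gives
\[
e^{-\xi_r}
=\Big(\frac{1+z_r}{1+|\varphi_{z_r}(Z)|}\Big)^2\frac{1-|Z|^2}{|1-z_rZ|^2}
\longrightarrow\frac{1-|Z|^2}{|1-Z|^2}
=\operatorname{Re}\frac{1+Z}{1-Z}=:e^{-\xi}.
\]
In the half-plane coordinate $\zeta=(1+w)/(1-w)=s+it$, $s>0$, we have
$1-|w|^2=4s|1+\zeta|^{-2}$ and $\mathrm dm(w)=4|1+\zeta|^{-4}\dd s\dd t$.
So $\mu$ becomes a constant multiple of
\[
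s^{\alpha-1}\big((1+s)^2+t^2\big)^{-\alpha-1}\dd s\dd t.
\]
Substituting $t=(1+s)\tau$ and integrating in $\tau$, we see that the density
of $e^{-\xi}$ is proportional to $s^{\alpha-1}(1+s)^{-2\alpha-1}$. This
function has integral $B(\alpha,\alpha+1)$ over $(0,\infty)$. Setting
$s=e^{-u}$, we get
\[
q(u)=\frac1{B(\alpha,\alpha+1)}\,\frac{e^{(\alpha+1)u}}{(1+e^u)^{2\alpha+1}},
\]
and thus $e^xq(y-x)=J(x,y)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gauss}}

The numbered formulas of this section hold for any scale $a_R\geq1$, and serve
for the other two theorems as well. Let $f$ be a test function with
$|f|\leq M$ that vanishes outside $[-T,T]$, and let $R>T$. Set
\[
N_R=\frac{C_R}{a_R},\qquad Y_n=f\big(a_R(\rho_n-R)\big),\qquad
S_R(f)=\sum_nY_n .
\]
Then $S_R(f)$ has the law of $\sum_{z\in\mathscr X}f(a_R(\|z\|-R))$, and
$\sum_n\E|Y_n|<\infty$ by \eqref{eq:first}.

\subsection{The expected value}
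The function $h_R(x)=\lambda(R+x/a_R)/(2C_R)$ equals $1+x/(Ra_R)$ in the plane
and $e^{x/a_R}-e^{-2R-x/a_R}$ in the disc. On $[-T,T]$ it is bounded by
$2e^T$, and it equals $e^{\kappa x/a_R}+O(1/C_R)$ uniformly. Substituting
$r=R+x/a_R$ in \eqref{eq:first} gives
\begin{equation}\label{eq:mean}
\E S_R(f)=2N_R\int_\R f(x)h_R(x)\dd x
=2N_R\int_\R f(x)e^{\kappa x/a_R}\dd x+O(1/a_R).
\end{equation}

\subsection{The variance}
The same substitution in \eqref{eq:second} gives
\begin{equation}\label{eq:Q}
Q_R(f):=\sum_n(\E Y_n)^2
=2N_R\int_\R f(x)\,\E\big[f(x+a_R\,\xi_{R+x/a_R})\big]h_R(x)\dd x,
\end{equation}
and, by independence,
\begin{equation}\label{eq:var}
\Var S_R(f)=\E S_R(f^2)-Q_R(f).
\end{equation}

Now take $a_R=1$. If $f$ is continuous, Lemma~\ref{lem:busemann} and dominated
convergence yield
\begin{align*}
\frac{\Var S_R(f)}{C_R}\longrightarrow{}&
2\int_\R f(x)\,\E\big[f(x)-f(x+\xi)\big]e^{\kappa x}\dd x\\
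={}&2\int_{\R^2}f(x)\big[f(x)-f(y)\big]J(x,y)\dd x\dd y=V_f,
\end{align*}
where the last step uses the symmetry of $J$.

To remove the continuity assumption, note that
$\sigma_R(f)=(\Var S_R(f)/C_R)^{1/2}$ and $\sigma(f)=V_f^{1/2}$ are seminorms
on the test functions vanishing outside $[-T,T]$. Both are at most
$2e^{T/2}\|f\|_{L^2}$, because $\sigma_R(f)^2\leq2\int f^2h_R$ and
$V_f\leq4\int f^2(x)e^{\kappa x}\dd x$. For any continuous $g$ vanishing
outside $[-T,T]$ we therefore have
\[
\limsup_{R\to+\infty}|\sigma_R(f)-\sigma(f)|\leq4e^{T/2}\|f-g\|_{L^2}.
\]
Such $g$ are dense in $L^2[-T,T]$, so $\Var S_R(f)/C_R\to V_f$ for every test
function $f$.

\subsection{Normal approximation and end of the proof}
Let $v_n=\Var Y_n\leq M^2$, and let $\theta\in\R$ satisfy $M|\theta|\leq1$. By
Taylor's formula, each of $\E e^{i\theta(Y_n-\E Y_n)}$ and
$e^{-\theta^2v_n/2}$ is within $M|\theta|^3v_n/2$ of $1-\theta^2v_n/2$. For
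complex numbers of modulus at most one, telescoping gives
\begin{equation}\label{eq:product}
\Big|\prod_nb_n-\prod_nc_n\Big|\leq\sum_n|b_n-c_n|.
\end{equation}
Consequently,
\begin{equation}\label{eq:clt}
\Big|\E e^{i\theta(S_R(f)-\E S_R(f))}-e^{-\theta^2\Var S_R(f)/2}\Big|
\leq M|\theta|^3\Var S_R(f).
\end{equation}
Taking $\theta=t/\sqrt{N_R}$ with $t$ fixed, we conclude that, whenever
$N_R\to+\infty$,
\begin{equation}\label{eq:criterion}
\frac{\Var S_R(f)}{N_R}\to V\in[0,\infty)\quad\text{implies}\quad
\frac{S_R(f)-\E S_R(f)}{\sqrt{N_R}}\tolaw\mathcal N(0,V).
\end{equation}
For $a_R=1$ this applies with $N_R=C_R$ and $V=V_f$, and \eqref{eq:mean}
supplies the centering. Theorem~\ref{thm:gauss} follows.\qed

\section{Proof of Theorem~\ref{thm:white}}

Suppose only that $a_R\to+\infty$. By Lemma~\ref{lem:busemann}, for each $x$
we have $\xi_{R+x/a_R}\to\xi$, and $\xi\neq0$ almost surely. Hence
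$x+a_R\,\xi_{R+x/a_R}$ almost surely lies outside $[-T,T]$ for all large $R$.
Dominated convergence in \eqref{eq:Q} gives
\begin{equation}\label{eq:small}
Q_R(f)=o(N_R).
\end{equation}
By \eqref{eq:mean} and \eqref{eq:var}, it follows that
$\Var S_R(f)/N_R\to2\int f^2$. If also $a_R\ll C_R$, then $N_R\to+\infty$, and
\eqref{eq:criterion} together with \eqref{eq:mean} proves the stated
convergence.

In the hyperbolic case, replacing $e^{x/a_R}$ by $1$ shifts the random
variable by the constant
\[
\delta_R(f)=2\sqrt{N_R}\int_\R f(x)\big(e^{x/a_R}-1\big)\dd x,
\]
so the limit is preserved if and only if $\delta_R(f)\to0$. We have
$\delta_R(f)=O\big(\sqrt{C_R/a_R^3}\big)$ for every $f$, while $e^u-1\geq u$
gives $\delta_R(\mathbf 1_{[0,1]})\geq\sqrt{C_R/a_R^3}$. Thus
$\delta_R(f)\to0$ for all $f$ exactly when $a_R\gg e^{R/3}$.\qed

\section{Proof of Theorem~\ref{thm:poisson}}

Take $a_R=e^R$ for $\mathcal H_\alpha$ and $a_R=R$ for $\mathcal G$. Then
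$2N_R$ is a constant $c$, equal to $\alpha/4$ and $2$ respectively. Given a
continuous compactly supported $g\geq0$, let $f=1-e^{-g}$, a test function
with values in $[0,1]$. By independence, $\E e^{-S_R(g)}=\prod_n(1-\E Y_n)$.
Since $|1-p-e^{-p}|\leq p^2$ for $p\in[0,1]$, inequality \eqref{eq:product}
gives
\begin{equation}\label{eq:lecam}
\big|\E e^{-S_R(g)}-e^{-\E S_R(f)}\big|\leq Q_R(f).
\end{equation}
Now $Q_R(f)\to0$ by \eqref{eq:small}, and $\E S_R(f)\to c\int f$ by
\eqref{eq:mean}. Therefore
\[
\E e^{-S_R(g)}\longrightarrow
\exp\Big(-c\int_\R\big(1-e^{-g(x)}\big)\dd x\Big),
\]
which is the Laplace functional of $\mathcal P_c$.\qed

\end{document}
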